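# Limits of Exploiting Covariate Similarity in Uniform Sparse Recovery via Sign-Invariant Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pairwise Elastic Net, the Group Lasso and the trace Lasso are convex functions of the coefficient magnitudes that can be tailored to the design. We determine, up to constants in the exponents, how much any such penalty can gain over the best weighted Lasso in recovering all sparse vectors from noiseless data. If one of them recovers every $K$-sparse vector on a design with $p>2K$ columns, then a weighted Lasso recovers every vector of sparsity at most $\max\{Ke^{-C\ell^2},cK^{c/\ell}\}$, where $\ell=\log(ep/K)$. On some designs, no weighted Lasso exceeds a bound of the same form. The Pairwise Elastic Net itself gains at most one coefficient, for every design and every similarity matrix. Finally, we give a Gaussian design on which a nonsmooth penalty on pairs needs $O(K\log p)$ samples, while every weighted Lasso and every Pairwise Elastic Net needs at least $e^{c\sqrt{\log p}}$ samples to recover all 3-sparse vectors.

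## 1 INTRODUCTION

Sparse regression seeks a few features that explain a response. The Lasso (Tibshirani, 1996) finds them reliably when the features are weakly correlated. Under strong correlation it can prefer a wrong explanation even when there is no noise.

Many penalties have been proposed in response, including the Elastic Net (Zou & Hastie, 2005), the Group Lasso (Yuan & Lin, 2006), OSCAR (Bondell & Reich, 2008) and the trace Lasso (Grave et al., 2011). The Pairwise Elastic Net (PEN) of Lorbert et al. (2010) uses $|\beta|^TP|\beta|$, with $P$ built from similarities between features. Its authors asked which similarity measure performs best, and how $P$ should be chosen. All of these penalties are convex and depend only on the magnitudes of the coefficients.

The simplest way to adapt a penalty to the design is to give each feature its own weight in the Lasso. Kelner et al. (2024) showed that this already repairs the Lasso in latent factor models. We ask how much the richer penalties add.

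Earlier comparisons do not settle this. Traonmilin et al. (2021) prove optimality of the $\ell_1$ norm for criteria that do not see the design. Celentano & Montanari (2022) study symmetric penalties with independent Gaussian features. Zhang et al. (2017) give a design that defeats all separable penalties, and Kelner et al. (2021) give designs that defeat the preconditioned Lasso. We compare the two classes design by design, and allow both the penalty and the weights to depend on the design arbitrarily.

To see where a gain might come from, consider a variant of an example of Zhao & Yu (2006). Suppose that $X_1+X_2$ is $3/2$ times the average of $D$ other features, so that the kernel of the design contains

$$h=\Big(1,\;1,\;-\tfrac{3}{2D},\;\ldots,\;-\tfrac{3}{2D}\Big).\tag{1}$$

The Lasso charges $2$ for the sparse explanation and $3/2$ for the dense one. Raising the weights of the $D$ features repairs this. But if those features stand in the same relation to others, the demands on the weights compound and may become inconsistent. A penalty that charges the first pair $(\beta_1^2+\beta_2^2)^{1/2}$ pays only $\sqrt2<3/2$, without raising any weight.

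In summary, our main contribution is a two-sided bound on the largest possible gain in uniform sparse recovery. The gain is at most a constant factor when the sparsity is proportional to $p$. At sparsity $p^{1-\delta}$, a Group Lasso can succeed where every weighted Lasso fails at constant sparsity. The PEN obtains essentially none of this gain: the row sums of $P$, used as Lasso weights, lose at most one coefficient. The cause is the same property that lets coordinate descent solve the PEN.

The paper proceeds as follows. In §2 we define the class of penalties and describe the tradeoff. In §3 we show that recovery by any such penalty forces cancellation among kernel vectors, and §4 turns this into Lasso weights. Coordinate descent and the PEN are treated in §5. The designs with large gains are constructed in §6.

## 2 MAGNITUDE PENALTIES

Let $y=X\beta_*+\varepsilon$ with $X\in\mathbb R^{n\times p}$, and consider

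$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_2^2+\eta J(\beta),\qquad \eta>0.\tag{2}$$

Write $L=\ker X$. Absolute values, maxima, minima and inequalities of vectors are coordinatewise. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *magnitude penalty* is a convex function $J:\mathbb R^p\to\mathbb R$ with $J(\beta)=J(|\beta|)$ and $J(\beta)>J(0)$ for $\beta\ne0$. It is monotone in $|\beta|$, since $|a|\le|b|$ makes $a$ a convex combination of sign changes of $b$. We will use three examples:

- The weighted Lasso $\|\beta\|_w=\sum_iw_i|\beta_i|$, with $w>0$.
- The Group Lasso $\Omega(\beta)=\sum_G\|\beta_G\|_2$, over a partition of the features.
- The PEN $|\beta|^TP|\beta|$, with $P$ positive semidefinite, entrywise nonnegative and positive on the diagonal.

We say that $J$ *recovers order $K$* on $X$ if $J(\beta)<J(\beta+h)$ for every $K$-sparse $\beta$ and every nonzero $h\in L$. Let $k(X)$ be the largest order, at most $p$, that some weighted Lasso recovers. Rescaling the columns of $X$ changes neither $k(X)$ nor the orders that magnitude penalties can recover.

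We say that $J$ *excludes* $\beta$ if $J(\beta+h)<J(\beta)$ for some $h\in L$. This kind of failure also matters with noise. The same inequality holds near $\beta$, so (2) never returns a point near $\beta$, whatever $y$ and $\eta$ are. If $J$ is homogeneous, the estimation error at $\beta_*=t\beta$ therefore grows at least linearly in $t$.

We first recall the standard null space criterion (Foucart & Rauhut, 2013).

**Lemma 2.1.** *A weighted Lasso recovers order $k$ if $\|h_T\|_w<\frac12\|h\|_w$ for all nonzero $h\in L$ and $|T|\le k$. A Group Lasso recovers order $K$ if $\Omega(h_S)<\frac12\Omega(h)$ for all nonzero $h\in L$ and all unions $S$ of at most $K$ groups.*

*Proof.* If $\beta$ is supported in $S$, the triangle inequality gives $\Omega(\beta+h)-\Omega(\beta)\ge\Omega(h)-2\Omega(h_S)$. The weighted case is the same. □

The next lemma replaces a general penalty by a conveniently scaled norm. The scaling is that of Lozanovskii (1969).

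**Lemma 2.2.** *Suppose a magnitude penalty recovers order $K$. Then there is a norm with $N(x)=N(|x|)$ such that, for $h\in L$, $K$-sparse $\beta$ and $|S|\le K$,*

$$N(\beta)\le N(\beta+h),\qquad N(h)\le2N(h_{S^c}).\tag{3}$$

*After a positive diagonal change of coordinates, it also satisfies*

$$\|x\|_1\le N(x)\le p\|x\|_\infty.\tag{4}$$

*Proof.* The set $\{J\le J(0)+1\}$ is a compact, convex, sign-invariant neighborhood of $0$. Let $N$ be the norm with this unit ball. If $(\beta+h)/t$ lies in the ball, then so does $\beta/t$, which gives the first inequality. Taking $\beta=-h_S$ gives $N(h_S)\le N(h_{S^c})$, and hence the second.

Now maximize $\prod_ix_i$ over $x\ge0$ with $N(x)\le p$, and rescale so that the maximizer is $\mathbf1$. Monotonicity gives the upper bound in (4). First-order optimality gives $\sum_i(x_i-1)\le0$ for every feasible $x$, which is the lower bound. □

In particular, (3) shows that $L$ contains no nonzero $K$-sparse vector.

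### 2.1 THE TRADEOFF

For $1\le K<p/2$, put $\ell=\log(ep/K)$. Let $k^*(K,p)$ be the smallest value of $k(X)$ over all designs with $p$ columns, and any number of rows, on which some magnitude penalty recovers order $K$. Theorems 4.1, 4.2 and 6.3 together give

$$\Big\lfloor\max\big\{Ke^{-C\ell^2},\ cK^{c/\ell}\big\}\Big\rfloor\ \le\ k^*(K,p)\ \le\ C\max\big\{Ke^{-c\ell^2},\ K^{C/\ell}\big\}.\tag{5}$$

The bound has three regimes.

- If $K\ge\alpha p$ with $\alpha$ fixed, the gain over the weighted Lasso is bounded by a factor depending only on $\alpha$.
- If $\ell\le c\sqrt{\log K}$, a weighted Lasso still recovers order $\lfloor\sqrt K\rfloor$. At $\ell=C\sqrt{\log K}$, its order can be as small as $e^{O(\sqrt{\log K})}$.
- If $K=\lfloor p^{1-\delta}\rfloor$, with $\delta>0$ fixed and sufficiently small and $p\to\infty$, then $k^*(K,p)=2^{\Theta(1/\delta)}$.

## 3 THE CANCELLATION EFFECT

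A signed sum of $m$ unit vectors can have norm $m$ for every choice of signs, as the coordinate vectors of $\ell_1$ show. We prove that this cannot happen in $L$ once $m$ is a large enough power of $p/K$.

Throughout this section $2\le K<p/2$, the norm $N$ is that of Lemma 2.2, and

$$s=\lfloor K/2\rfloor,\qquad\Lambda=\lceil8p/s\rceil^2.$$

In the coordinates of (4), define

$$\Phi(h)=\min\Big\{N(x)+\frac p{\sqrt s}\|e\|_2:\ h=x+e\Big\}.$$

Clearly $\Phi\le N$.

**Lemma 3.1.** *Let $h\in L$. Then $N(h_S)\le\Phi(h)$ for all $|S|\le s$. Moreover, $h=u+v$ with*

$$N(u)\le\tfrac12\Phi(h),\qquad\|v\|_2\le2\Phi(h)/\sqrt s.$$

*Proof.* Take an optimal decomposition $h=x+e$ and put $b=|x|+(\|e\|_2/\sqrt s)\mathbf1$. By (4), $N(b)\le\Phi(h)$. The set $E=\{i:|h_i|>b_i\}$ has at most $s$ elements, because $|e_i|>\|e\|_2/\sqrt s$ on it. For $|S|\le s$, applying (3) with $\beta=-h_{S\cup E}$ gives

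$$N(h_S)\le N(h_{(S\cup E)^c})\le N(b)\le\Phi(h).$$

Next let $z=\operatorname{sgn}(h)\min(|h|,b)$. Let $S$ index its $s$ largest magnitudes, and set $u=z_S$. The vector

$$\beta=-\tfrac12(h+z)_{S\cup E}$$

is $K$-sparse and satisfies $|\beta|\ge|u|$. Since $z=h$ outside $E$, we have $|\beta+h/2|=|z|/2$ in every coordinate. Hence (3) gives $N(u)\le N(z)/2\le\Phi(h)/2$.

Finally, write $v=(z-u)+(h-z)$. The entries of $z-u$ have magnitude at most $\|z\|_1/s$, so

$$\|z-u\|_2\le\|z\|_1/\sqrt s\le\Phi(h)/\sqrt s.$$

Also $|h-z|\le|e|$, and $\|e\|_2\le\sqrt s\,\Phi(h)/p\le\Phi(h)/\sqrt s$. □

Under random signs the parts $v$ cancel, while the parts $u$ carry at most half of the norm. We iterate this saving with the submultiplicativity argument from the theory of Rademacher type (Pisier, 1973).

**Theorem 3.2.** *Let $j\ge0$ be an integer, $m=\Lambda^j$, and $h^1,\ldots,h^m\in L$. For every $|S|\le s$,*

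$$N\Big(\big(\max_a|h^a|\big)_S\Big)\le(3/4)^j\,m\,\max_aN(h^a).\tag{6}$$

*Proof.* The statement is invariant under positive diagonal changes of coordinates, so assume (4). Let $\epsilon_a$ be independent random signs.

First take any $\Lambda$ vectors $h^a\in L$ and decompose them by Lemma 3.1. Then

$$\Phi\Big(\sum_a\epsilon_ah^a\Big)\le\frac12\sum_a\Phi(h^a)+\frac p{\sqrt s}\Big\|\sum_a\epsilon_av^a\Big\|_2.$$

We have $\mathbb E\|\sum_a\epsilon_av^a\|_2^2=\sum_a\|v^a\|_2^2$. The Cauchy–Schwarz and Minkowski inequalities therefore give

$$\mathbb E\,\Phi\Big(\sum_a\epsilon_ah^a\Big)^2\le\Big(\frac{\sqrt\Lambda}2+\frac{2p}s\Big)^2\sum_a\Phi(h^a)^2\le\frac9{16}\Lambda\sum_a\Phi(h^a)^2.\tag{7}$$

For $m=\Lambda^j$ vectors, split $Z=\sum_a\epsilon_ah^a$ into $\Lambda$ blocks of equal length. Multiplying each block by a new independent sign does not change the law of $Z$. Conditioning on the block sums, applying (7) and using induction, we obtain

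$$\mathbb E\,\Phi(Z)^2\le(9\Lambda/16)^j\sum_a\Phi(h^a)^2\le(9/16)^jm^2\max_aN(h^a)^2.$$

For each $a$ and $i$, we have $\mathbb E|Z_i|\ge|\mathbb E\,\epsilon_aZ_i|=|h_i^a|$. By monotonicity, Jensen's inequality and Lemma 3.1, the left side of (6) is at most $\mathbb EN(Z_S)\le\mathbb E\Phi(Z)$. □

## 4 RESCALING

We now construct Lasso weights in two ways. In each case, failure of the construction produces kernel vectors that contradict (6). Both theorems are trivial for $K=1$, so the proofs assume $K\ge2$. Note that $s\ge K/3$ and $\log\Lambda\le C\ell$.

**Theorem 4.1.** *If a magnitude penalty recovers order $K<p/2$ on $X$, then $k(X)\ge\lfloor Ke^{-C\ell^2}\rfloor$.*

*Proof.* Work in the coordinates of (4). Let $j$ be the least integer with $(3/4)^j<s/(4p)$. Put $m=\Lambda^j\le e^{C\ell^2}$ and $k=\lfloor s/m\rfloor$. It suffices to prove $k(X)\ge k$, and we may assume $k\ge1$.

Start with $H=\emptyset$ and repeat the following step at most $m$ times. Look for a nonzero $h\in L$ and a set $T\subseteq H^c$ with

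$$|T|\le k,\qquad\|h_T\|_1\ge\tfrac12\|h_{H^c}\|_1.$$

If there are none, stop. Otherwise scale $h$ so that $\|h_T\|_1=1$, record it, and add $T$ to $H$. The scaling is possible because $|H|\le s$ implies $h_{H^c}\ne0$.

When $h$ is found, let $S$ consist of the current $H$ together with the indices of the $s$ largest magnitudes of $h$ outside $H$. Then $|S|\le K$ and $\|h_{S^c}\|_\infty\le2/s$. By (3) and (4), $N(h)\le4p/s$.

Suppose that all $m$ steps succeed. The sets $T$ are disjoint, and the final $H$ has at most $s$ elements. Theorem 3.2 then gives

$$m\le\Big\|\big(\max_a|h^a|\big)_H\Big\|_1\le(3/4)^j\,m\,\frac{4p}s<m,$$

a contradiction.

So the procedure stops early. The nonnegative weights $\mathbf1_{H^c}$ then satisfy the strict inequalities of Lemma 2.1 at order $k$. By compactness of the unit sphere of $L$, these inequalities persist when the weights on $H$ are small and positive. □

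The second construction needs no knowledge of the successful penalty. It uses the verifiable condition of Juditsky & Nemirovski (2011), and its proof uses a halving procedure similar to that of Kelner et al. (2024).

**Theorem 4.2.** *If a magnitude penalty recovers order $K<p/2$ on $X$, then $k(X)\ge\lfloor cK^{c/\ell}\rfloor$. Weights that recover this order can be computed from $X$ alone by at most $p$ linear programs of polynomial size.*

*Proof.* Let $j$ be the largest integer with $m=\Lambda^j\le s$, and put $R=\frac15(4/3)^j\ge cK^{c/\ell}$. We show that some $w>0$ satisfies

$$Rw_i|h_i|\le\|h\|_w\qquad\text{for all }h\in L\text{ and all }i.\tag{8}$$

Start with $w=\mathbf1$. While (8) fails for some $i$, choose $h^i$ minimizing $\|h\|_w$ over $\{h\in L:h_i=1\}$, and halve $w_i$. From then on, the most recently chosen $h^i$ satisfies $\|h^i\|_w<2Rw_i$, because weights only decrease. We choose each minimizer to be a vertex of the intersection of this affine space with an orthant. Thus only finitely many different vectors occur.

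Suppose that the procedure never stops, and let $U$ be the set of indices halved infinitely often. The weights on $U$ tend to zero, and the others are eventually constant. At a sufficiently late stage, the inequality $\|h^i\|_w<2Rw_i$ therefore forces $h^i$ to vanish outside $U$, for every $i\in U$.

Rescale the coordinates by the weights at that stage, and normalize. For each $i\in U$ we now have a vector $h^i\in L$, supported in $U$, with

$$h^i_i=1,\qquad\|h^i\|_1\le2R.$$

In particular, $|U|>K\ge m$.

Choose $A\subseteq U$ of size $m$ to maximize $N(\mathbf1_A)$. After removing the $m$ largest magnitudes of $h^i$, the remaining vector has $\ell_\infty$ norm at most $2R/m$ and $\ell_1$ norm at most $2R$. Its absolute value is therefore $2R/m$ times a convex combination of indicators of subsets of $U$ of size at most $m$. By (3), $N(h^i)\le(4R/m)N(\mathbf1_A)$. Applying Theorem 3.2 to $(h^i)_{i\in A}$ gives

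$$N(\mathbf1_A)\le(3/4)^j\,4R\,N(\mathbf1_A)=\tfrac45N(\mathbf1_A),$$

a contradiction. This proves (8).

By Lemma 2.1, (8) gives recovery at every order below $R/2$. By duality, (8) holds exactly when there are $\nu^1,\ldots,\nu^p\in\mathbb R^n$ with

$$|Rw_ie_i-X^T\nu^i|\le w\qquad(i=1,\ldots,p).$$

For fixed $R$, and with the normalization $w\ge\mathbf1$, this is a linear program. Solve it with $2k+1$ in place of $R$, for $k=1,\ldots,p$, and keep the largest feasible $k$, or $k=0$ if none is feasible. This gives $k\ge\lfloor R/3\rfloor$. □

## 5 COORDINATE DESCENT

The PEN is neither separable nor differentiable, yet Lorbert et al. (2010) solve it by coordinate descent. Call a penalty *coordinatewise solvable* if, for all $X$, $y$ and $\eta$, every point that minimizes the objective in (2) along each coordinate is a global minimizer. The following elementary description is close to the regularity condition of Tseng (2001).

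**Lemma 5.1.** *A finite convex $J$ is coordinatewise solvable if and only if every subdifferential $\partial J(\beta)$ is a product of intervals.*

*Proof.* Put $\zeta=2X^T(y-X\beta)/\eta$. The point $\beta$ is a global minimizer exactly when $\zeta\in\partial J(\beta)$. It is a coordinatewise minimizer exactly when

$$-J'(\beta;-e_i)\le\zeta_i\le J'(\beta;e_i)\qquad\text{for all }i.$$

These inequalities describe the smallest product of intervals containing $\partial J(\beta)$. With $X=I$, every $\zeta$ occurs for some $y$. □

The directional derivative of the PEN at $\beta$ in direction $h$ is

$$2\sum_{\beta_i\ne0}(P|\beta|)_i\operatorname{sgn}(\beta_i)h_i+2\sum_{\beta_i=0}(P|\beta|)_i|h_i|.$$

This is separable in $h$, so the PEN is coordinatewise solvable. So is every separable convex penalty, including the Elastic Net.

**Theorem 5.2.** *For every coordinatewise solvable magnitude penalty $J$, there are weights $w>0$ with the following property. If $h\ne0$, $|T|\le K-1$ and $\|h_T\|_w\ge\|h_{T^c}\|_w$, then*

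$$J(\beta+th)<J(\beta)$$

*for some $K$-sparse $\beta$ and some $t>0$.*

*Consequently, on every design where $J$ recovers order $K$, these weights recover order $K-1$. For the PEN one may take $w=P\mathbf1$.*

*Proof.* By Lemma 5.1, $\partial J(e_i)$ has a coordinatewise largest element $w^i$. Sign invariance gives $w^i_l\ge0$ for $l\ne i$. Convexity gives $w^i_i\ge J(e_i)-J(0)>0$. For $x\ge0$,

$$J(e_i+tx)=J(e_i)+t\langle w^i,x\rangle+o(t)\qquad(t\downarrow0).\tag{9}$$

Set $w=\sum_iw^i$. For the PEN, this is $2P\mathbf1$.

If $h_{T^c}=0$, take $\beta=-h$ and $t=1$. Otherwise put $S_i=T\cup\{i\}$. Then

$$\sum_i\big\langle w^i,|h_{S_i^c}|-|h_{S_i}|\big\rangle=\|h_{T^c}\|_w-\|h_T\|_w-2\sum_{i\notin T}w^i_i|h_i|<0.$$

Choose an $i$ whose term on the left is negative. Let $\beta=-\operatorname{sgn}(h_i)e_i-th_{S_i}$, with the convention $\operatorname{sgn}0=1$. This vector is $K$-sparse, and

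$$|\beta|=e_i+t|h_{S_i}|,\qquad|\beta+th|=e_i+t|h_{S_i^c}|.$$

By (9), $J(\beta+th)<J(\beta)$ for small $t$. The statement about recovery follows from Lemma 2.1. □

The matrix $P=ww^T$ gives the penalty $\|\beta\|_w^2$. Hence, on every design, the best PEN recovers order $k(X)$ or $k(X)+1$. For uniform recovery, this answers the question of Lorbert et al. (2010): a rank-one $P$ is optimal to within one coefficient.

Theorem 5.2 does not require $h\in L$, so it also transfers stability bounds. Suppose $\|h\|_2\le\gamma\|Xh\|_2$ for all descent directions of $J$ at $K$-sparse points. Then the same bound holds for the weighted Lasso at $(K-1)$-sparse points.

## 6 EXAMPLES

### 6.1 A GAUSSIAN DESIGN

Our first example shows that a nonsmooth penalty on pairs can achieve what the PEN cannot.

Take a complete $D$-ary tree of depth $d=\lceil5\log D\rceil$, with $D$ sufficiently large. Each node $v$ carries two features, which form an $n\times2$ matrix $X_v$. Let the $Z_v$ be independent standard Gaussian matrices of that size. Set $X_o=Z_o$ at the root. For each child $u$ of $v$, set

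$$X_u=\tfrac45X_vQ+\tfrac35Z_u,\qquad Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.\tag{10}$$

The rows of $X$ are independent and identically distributed, and every feature has variance one. The number of features satisfies $D=e^{\Theta(\sqrt{\log p})}$. Let $\Omega(\beta)=\sum_v\|\beta_v\|_2$.

**Theorem 6.1.** *Let $K\ge1$ and $CK\log p\le n\le D/8$. With probability at least $1-Ce^{-cn}$, the design (10) has both of the following properties.*

*(a) The penalty $\Omega$ recovers order $K$. Suppose further that $\beta_*$ is $K$-sparse and that $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. Then (2) with $J=\Omega$ and $\eta=C\sigma\sqrt{n\log p}$ satisfies, with probability at least $1-1/p$,*

$$\frac1n\|X(\hat\beta-\beta_*)\|_2^2\le\frac{C\sigma^2K\log p}n,\qquad\|\hat\beta-\beta_*\|_1\le C\sigma K\sqrt{\frac{\log p}n}.$$

*(b) Every weighted Lasso excludes a 2-sparse vector, and every PEN excludes a 3-sparse vector. This holds even if $w$ and $P$ depend on $X$.*

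*Proof.* Let $Z\in\mathbb R^{n\times p}$ collect the $Z_v$. We use four standard facts. Under our assumptions, each fails with probability at most $Ce^{-cn}$.

1. For a fixed small $\epsilon>0$, all $g\in\mathbb R^p$ and all $|A|\le2K$, we have $\|g_A\|_1\le\epsilon\|g\|_1+C\sqrt{K/n}\,\|Zg\|_2$. This is the robust null space property of Gaussian matrices (Foucart & Rauhut, 2013, Chapters 6 and 9).
2. Every column of $X$ has norm at most $2\sqrt n$.
3. For $4n$ fixed children of the root, the $n\times8n$ matrix formed by their $Z_u$ has smallest singular value at least $\sqrt n$.
4. At every internal node, $0$ lies in the convex hull of the children's matrices $Z_u$. By Wendel (1962), this fails at a given node with probability $2^{1-D}\sum_{i<2n}\binom{D-1}i\le e^{-(D-1)/8}$.

(a) Given $h$, define $g_v=h_v+\frac45Q\sum_ug_u$, working up from the leaves and summing over the children of $v$. Then

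$$Xh=Z_og_o+\tfrac35\sum_{v\ne o}Z_vg_v.$$

Also $\Omega(g)\le\Omega(h)+\frac45\Omega(g)$, so $\Omega(g)\le5\Omega(h)$.

Let $S$ be a set of at most $K$ nodes. For each $v\in S$, expand $g_v$ down the tree, stopping whenever another node of $S$ is reached. Each node occurs as a proper descendant in at most one of these expansions, with a coefficient of operator norm at most $4/5$. Hence

$$\Omega(h_S)\le2\Omega(g_S)+\tfrac45\Omega(h_{S^c}).$$

Fact 1, with $\epsilon$ small enough, gives $\Omega(g_S)\le10^{-3}\Omega(g)+C\sqrt{K/n}\,\|Xh\|_2$. Combining these bounds,

$$\Omega(h_S)\le0.45\,\Omega(h)+C\sqrt{K/n}\,\|Xh\|_2.\tag{11}$$

Lemma 2.1 now gives recovery.

By Fact 2 and a union bound, $\max_v\|X_v^T\varepsilon\|_2\le\eta/40$ with probability at least $1-1/p$. Put $h=\hat\beta-\beta_*$, and let $S$ be the set of nodes that meet the support of $\beta_*$. Optimality in (2) gives

$$\|Xh\|_2^2\le2\varepsilon^TXh+\eta\big(2\Omega(h_S)-\Omega(h)\big).$$

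With (11), this becomes $\|Xh\|_2^2+0.05\,\eta\,\Omega(h)\le C\eta\sqrt{K/n}\,\|Xh\|_2$. Both error bounds follow.

(b) Suppose that the weights $w$ exclude no 2-sparse vector, and put $W_v=w_{v,1}+w_{v,2}$. By Fact 4, each internal node $v$ has convex coefficients $\lambda_u$ on its children with $\sum_u\lambda_uX_u=\frac45X_vQ$. Compare the costs of the two sides in each of the two columns, and add. This gives

$$\sum_u\lambda_uW_u\ge\tfrac45\sqrt2\,W_v\ge1.13\,W_v.$$

Let $W^*$ be the largest $W_v$ at depth at most one. Descending from a node that attains it, we find a feature of weight at least $\frac12(1.13)^{d-1}W^*$.

By Facts 2 and 3, this feature is a combination of $8n$ columns of $Z$ at depth one, with coefficients of $\ell_1$ norm at most $2\sqrt{8n}$. By (10), each of those columns is a combination of features at depth at most one, with coefficients of $\ell_1$ norm at most $4$. The feature therefore has a representation of cost at most $23\sqrt n\,W^*$.

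For large $D$ we have $(1.13)^{d-1}>46\sqrt n$, so a 1-sparse vector is excluded. This is a contradiction. The statement about the PEN follows from Theorem 5.2. □

The signal in (a) is an arbitrary sparse vector and need not respect the pairs. The gain comes entirely from the dependence among the features. Designs of bounded treewidth, such as this one, can also be handled by preconditioning (Kelner et al., 2021), but that method uses penalties outside our class.

### 6.2 EXTREMAL DESIGNS

To match §4, we arrange for every feature to belong to the sparse side of a relation like (1). The dense side is spread over several scales, so that sums of relations do not cancel too quickly. The expander estimate (12) below follows the method of Berinde et al. (2008).

**Lemma 6.2.** *There is a constant $C_0$ with the following property. For all integers $d\ge3$ and $r\ge C_0^d$, there is a design with at most $r^{d+1}$ columns on which a Group Lasso satisfies the criterion of Lemma 2.1 at order $K_0=r^{d-3}$, while every weighted Lasso excludes a vector with at most $C_0^d$ nonzero entries.*

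*Proof.* Put $M=r^d$, $q=r^2$ and $g=(10d\,6^d)^2$. Take $C_0$ large, so that in particular $2gd\le C_0^d\le r$. Partition $\{1,\ldots,M\}$ into $g$ classes, each of size at most $2M/g$. Write $\operatorname{top}(v)$ for the sum of the $K_0$ largest magnitudes of $v$.

*Random matrices.* Form a bipartite multigraph with $M$ vertices on each side, in which each left vertex chooses $q$ independent uniform neighbors. Let $W$ be its adjacency matrix divided by $q$, so that each column sums to one. Take $d$ independent copies $W_1,\ldots,W_d$, and put $B_i=W_i\cdots W_1$ and $B_0=I$.

Expose the edges of a set of $t\le2K_0$ left vertices one at a time. Each repeats an earlier endpoint with conditional probability at most $qt/M\le2/r$. Thus more than $qt/36$ repeats occur with probability at most $2^{qt}(2/r)^{qt/36}\le e^{-qt}$. Since $d\sum_{t\ge1}M^te^{-qt}<1/2$, with probability greater than $1/2$ no such set has that many repeats in any of the $d$ graphs.

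On that event, each $W=W_i$ satisfies

$$\operatorname{top}(v)\le\|Wv\|_1+\tfrac16\|v\|_1\qquad\text{for all }v.\tag{12}$$

To see this, order the entries of $v$ by decreasing magnitude, and let $\Gamma$ be the set of neighbors of the first $K_0$ vertices. Mark the first edge into each vertex of $\Gamma$. Let $n_b$ count the unmarked edges from $b$ into $\Gamma$. Summing over the rows in $\Gamma$ gives

$$q\|Wv\|_1\ge q\operatorname{top}(v)-2\sum_bn_b|v_b|.$$

For $t\le K_0$, the repeat bound gives $\sum_{b\le t}n_b\le qt/36$. Applied to the first $K_0$ vertices together with any later block of at most $K_0$ vertices, it shows that the later block contributes at most $2qK_0/36$. Thus $\sum_{b\le t}n_b\le qt/12$ for every $t$. Summation by parts gives $\sum_bn_b|v_b|\le q\|v\|_1/12$, which proves (12).

Next, for fixed $v\ge0$, an entry of $Wv$ is a sum of independent variables in $[0,\|v\|_\infty/q]$ with total mean $\|v\|_1/M$. By the Chernoff bound, it exceeds $2\|v\|_1/M+\|v\|_\infty/r$ with probability at most $e^{-r}$. Apply this at each layer, conditionally on the earlier layers, starting from each coordinate vector and each class indicator. The total failure probability is at most $2dM^2e^{-r}<1/2$.

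Each $W_i$ preserves the $\ell_1$ norm of nonnegative vectors, so iteration gives $\|B_iv\|_\infty\le4\|v\|_1/M+r^{-i}$ for these starting vectors. We may therefore fix matrices that satisfy (12) and

$$(B_d)_{ab}\le5/M,\qquad\|B_i\mathbf1_A\|_\infty\le9/g\quad\text{for every class }A\text{ and }1\le i\le d.\tag{13}$$

The first bound in (13) gives $6^d\operatorname{top}(B_du)\le\|u\|_1/6$. Applying (12) to $B_iu$ for each $i<d$, we obtain

$$\sum_{i=0}^d6^i\operatorname{top}(B_iu)\le\frac13\sum_{i=0}^d6^i\|B_iu\|_1\qquad\text{for all }u\in\mathbb R^M.\tag{14}$$

*The design.* Take $dM$ groups, indexed by $(i,a)$ with $1\le i\le d$ and $1\le a\le M$. Each group has $2g$ features. In $\mathbb R^{2g}$, define the orthonormal vectors

$$f_0=\mathbf1/\sqrt{2g},\qquad f_l=(e_{2l-1}-e_{2l})/\sqrt2\quad(1\le l\le g).$$

Let $u^{(l)}$ be the restriction of $u\in\mathbb R^M$ to class $l$, and define

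$$h(u)_{(i,a)}=\frac{u_a}d\,f_0+6^i\sum_{l=1}^g\big(B_iu^{(l)}\big)_a\,f_l.\tag{15}$$

Let $X$ be any matrix with kernel $\{h(u):u\in\mathbb R^M\}$. It has $2gdM\le r^{d+1}$ columns.

*The Group Lasso succeeds.* Let $\alpha_{ia}$ and $\tau_{ia}$ be the Euclidean norms of the two orthogonal terms in (15). Fix a set $S$ of at most $K_0$ groups. By (14), every $v\in\mathbb R^M$ satisfies

$$\sum_{(i,a)\in S}\Big(\frac{|v_a|}d+6^i|(B_iv)_a|\Big)\le\frac13\sum_{i,a}\Big(\frac{|v_a|}d+6^i|(B_iv)_a|\Big).$$

Substitute $v=\sum_l\xi_lu^{(l)}$, with independent standard Gaussian $\xi_l$, and take expectations. After cancelling $\sqrt{2/\pi}$, this gives $\sum_S(\alpha_{ia}+\tau_{ia})\le\frac13\sum_{i,a}(\alpha_{ia}+\tau_{ia})$. For $u\ne0$ it follows that

$$\Omega(h(u)_S)\le\frac{\sqrt2}3\,\Omega(h(u))<\frac12\,\Omega(h(u)).$$

*Every weighted Lasso fails.* Write $h(e_b)=x^b+z^b$, according to the two terms in (15). The vector $x^b$ has $2gd$ nonzero entries. By (13) and the choice of $g$,

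$$\sum_b|z^b|\le\frac{9\cdot6^d}{g\sqrt2}\,\mathbf1<\frac1{d\sqrt{2g}}\,\mathbf1=\sum_b|x^b|.$$

For any $w>0$, some $b$ therefore has $\|z^b\|_w<\|x^b\|_w$. Since $z^b=-x^b+h(e_b)$, the vector $-x^b$ is excluded. □

**Theorem 6.3.** *For all $1\le K<p/2$, there is a design with $p$ columns on which a Group Lasso recovers order $K$ and*

$$k(X)\le C\max\{Ke^{-c\ell^2},\ K^{C/\ell}\}.$$

*Proof.* If $p/K$ is below a large constant, let the kernel be spanned by the indicator of $2K+1$ features, and use groups of size one. Then $k(X)=K$, and the bound holds.

Otherwise set

$$r=\big\lfloor(p/K)^{1/6}\big\rfloor,\qquad d_1=\Big\lfloor\frac{\log r}{\log C_0}\Big\rfloor\ge8,\qquad d_2=3+\Big\lceil\frac{\log K}{\log r}\Big\rceil.$$

Let $d=\min(d_1,d_2)$ and $t=\lceil K/r^{d-3}\rceil$. Take the design of Lemma 6.2 and replace each kernel vector $h$ by $(h,\ldots,h)$, with $t$ copies and separate groups in each copy.

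The $tK_0$ largest group norms of the repeated vector sum to $t$ times the $K_0$ largest of $h$. So the Group Lasso recovers order $tK_0\ge K$. Adding up the Lasso weights across copies shows that $k(X)<tC_0^d$.

Since $r^{d-3}\le rK$, we have $tr^{d-3}\le r^2K$. The number of columns is thus at most $r^6K\le p$. Add coordinates on which the kernel vanishes until there are exactly $p$.

If $d=d_2$, then $t=1$ and $C_0^d\le CK^{C/\ell}$. Otherwise $d=d_1<d_2$, so $r^{d-3}\le K$ and

$$tC_0^d\le2Kr^{4-d}\le2Ke^{-c\ell^2}.\qquad\square$$

## 7 CONCLUSION

We have compared the weighted Lasso with every convex penalty on coefficient magnitudes, allowing both to be tailored to the design. For uniform sparse recovery, (5) gives the largest possible gain up to constants in the exponents. Coordinatewise solvable penalties, including the Pairwise Elastic Net, gain at most one coefficient. A nonsmooth penalty on pairs can reduce the required sample size from at least $e^{c\sqrt{\log p}}$ to $O(\log p)$.

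These results concern the worst case over sparse signals. They leave open how much the PEN helps for typical signals, or when similar features are known to have similar coefficients.

Several questions about the tradeoff also remain. The constants in the exponents of (5) do not match. The designs of Theorem 6.3 have nearly as many rows as columns, and we do not know the tradeoff when $n$ is also prescribed. Finally, Theorem 4.1 proves only that good weights exist. We do not know whether weights that recover a linear order can be found efficiently.
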